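# On the noise threshold of pose synchronization in Cryo-EM: Wedge Matching for Gaussian Random Molecules

Claude

*Autonomous unpublished manuscript*

## Abstract

Synchronization methods estimate the unknown poses of Cryo-EM images by aligning the images in pairs. Their analyses typically take the quality of these alignments as given, and so do not say how much image noise the approach tolerates. We study this question for a molecule made of $L$ independent, isotropic Gaussian Fourier shells with band limit $L$ and a roughly flat spectrum, observed at per-pixel signal-to-noise ratio $\lambda\le1$. Even with known poses, reconstruction needs of order $L/\lambda$ images. We prove that, if $\lambda\ge \mathrm{polylog}(L)/L$, a polynomial-time synchronization method recovers every pose to sub-pixel accuracy from this many images. It then asymptotically reproduces the optimal known-pose reconstruction. The viewing density may be unknown and non-uniform, provided it is bounded above and below. Conversely, for uniform poses and $\lambda=L^{-\alpha}$ with $1<\alpha<2$, no statistic of low coordinate degree can tell whether this many images come from one molecule, although exhaustive search can. This is evidence that $1/L$ is a computational threshold, and that synchronization attains it up to logarithms.

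## 1 Introduction

Single-particle Cryo-Electron Microscopy (Cryo-EM) determines a 3D structure from many noisy 2D projections, each taken in an unknown pose. With known poses, reconstruction is a linear problem. It is therefore natural to estimate the poses first.

*Group synchronization* does so by comparing pairs of images and looking for poses which agree with all comparisons. Common-lines methods [2] compare arbitrary pairs along one Fourier line. Vector Diffusion Maps (VDM) [3, 4, 5] compare whole images with similar viewing directions. Cesa, Behboodi, Cohen and Welling [1] observed that aligning images over $\mathrm O(2)$, rather than $\mathrm{SO}(2)$, lets VDM recover the poses themselves. Their argument treats the alignments as parallel transport on the projective plane. They leave two difficulties open: the poses must be uniformly distributed, and the alignments break down at some unspecified noise level.

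This raises a basic question. *Down to which signal-to-noise ratio (SNR) can synchronization replace knowledge of the poses, and can another efficient method go further?* The related question of computational gaps in Cryo-EM is posed in [6].

**Contributions and Outline** We work in the Gaussian shell model of Sec. 1.1, starting from the noisy pixels. In Sec. 2, we align images over $\mathrm O(2)$ on a Fourier *wedge*, and show that the flip symmetry studied in [1] makes the resulting constraints unbiased. In Sec. 3, we synchronize these constraints. We recover all poses to sub-pixel accuracy (Theorem 3.2) and match the known-pose reconstruction with no additional images (Theorem 3.3). After discussing earlier work in Sec. 4, we prove lower bounds for two restricted classes of algorithms in Sec. 5. Tab. 1 summarizes the results.

Table 1: Results in the model of Sec. 1.1, with SNR $\lambda=L^{-\alpha}$ and $N=\lceil\kappa L/\lambda\rceil$ images, for fixed $\kappa>0$. The results of Sec. 5 assume uniform poses.

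| | What succeeds | What fails |
|---|---|---|
| $0<\alpha<1$ | synchronization matches the known-pose estimator in polynomial time (Thm. 3.3) | statistical queries to single images (Prop. 5.3) |
| $1<\alpha<2$ | exhaustive search detects a common molecule (Prop. 5.2) | tests of low coordinate degree (Thm. 5.1) |

### 1.1 The mathematical model

We use the spherical-shell model of [7, 8] with an independent Gaussian prior on the coefficients, in the spirit of [9]. Fix $B\ge2$ and let $L\to\infty$. A molecule $\Psi=(\Psi_1,\dots,\Psi_L)$ is given by its real Fourier (Hartley) transform on $L$ shells:

$$\Psi_a=\sum_{l=1}^L\sigma_{al}\sum_{m=-l}^l\xi_{alm}Y_{lm},\qquad \xi_{alm}\ \text{i.i.d. } \mathcal N(0,1).$$

Here, the $Y_{lm}$ are real orthonormal spherical harmonics, and all $L^2$ norms refer to probability measures. We omit degree $0$, which carries no information about the poses.

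A pose $g=(\boldsymbol x,\boldsymbol y,\boldsymbol z)\in\mathrm{SO}(3)$ is determined by its *frame* $R=(\boldsymbol x,\boldsymbol y)\in\mathbb R^{3\times2}$. By the Fourier Slice Theorem, projection acts on a shell as $\Pi_R f(u)=f(Ru)$ for $u\in\mathcal S^1$. We observe

$$o_{ia}=\sqrt{\lambda L}\;\Pi_{R_i}\Psi_a+\mathrm{noise}_{ia},\qquad i\le N,\ a\le L. \tag{1}$$

The noise terms are independent standard Gaussian vectors in the space of real trigonometric polynomials of degree at most $L$. Molecule, poses and noise are independent. We make two assumptions.

**(A) Spectrum.** For all $a$ and $l$, we have $\sigma_{al}^2\le B/L^2$ and $\sum_{l\text{ odd}}(2l+1)\sigma_{al}^2\ge1/B$.

**(B) Poses.** The poses are i.i.d. The law of $\pm\boldsymbol z_i$ on the projective plane $\mathrm P\mathbb R^2$ has a density with values in $[1/B,B]$.

The flat spectrum $\sigma_{al}=1/L$ satisfies (A) with $B=3$. The condition on odd degrees excludes centrosymmetric molecules. In (B), the density need not be continuous and the in-plane angles are arbitrary.

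An image has about $2L^2$ coordinates, or pixels, and $\lambda\in(0,1]$ is the average SNR per pixel up to constants. A rotation by $1/L$ moves the finest details by about one pixel. Frames can be recovered only up to a global element of $\mathrm O(3)$ [1].

**Notation** Constants $c,C$ and those in $\lesssim,\gtrsim,\asymp$ depend only on $B$, unless stated otherwise, and $L$ is sufficiently large. *W.h.p.* means with probability at least $1-e^{-c\log^2L}$. We write $t_{ij}\in[0,\pi/2]$ for the distance between $\pm\boldsymbol z_i$ and $\pm\boldsymbol z_j$.

## 2 On the symmetries of wedge matching

A heuristic count explains the method. Two Fourier slices at an angle $t\ge1/L$ nearly agree on a wedge of opening $1/(Lt)$ around their common line. This wedge has $L/t$ pixels, so it is detectable when $\lambda^2L/t\gg1$. Among $N\le L^2$ images, neighbors have $t\approx N^{-1/2}$. The required SNR thus falls from $L^{-1/2}$, for a single common line, to $L^{-1}$, for whole images.

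Until Theorem 3.2, we work in the regime

$$\log^3L\le N\le L/\lambda\le L^2,\qquad \lambda^2L\sqrt N\gtrsim\log^{30}L, \tag{2}$$

and set

$$\delta=\log^{-5}L,\qquad \varepsilon=\frac{\log L}{\sqrt N},\qquad b=\frac{\delta}{L\varepsilon}\le\delta,\qquad n=N\varepsilon^2=\log^2L .$$

Let $T=\lceil2\log_2L\rceil$. From any $\lfloor L/2\rfloor$ of the shells, form disjoint *batches* $0,\dots,T$, each with $S\asymp L/\log L$ shells. Given the poses, the batches are independent.

### 2.1 Relative poses from a wedge

Let $u_\theta=(\cos\theta,\sin\theta)^T$. For a batch, a pair $i\neq j$ and $h,h'\in\mathrm O(2)$, define

$$D_\beta(h,h')=\frac1{S\lambda L}\sum_{a\in\text{batch}}\left[\frac1{2\beta}\int_{-\beta}^{\beta}\big(o_{ia}(hu_\theta)-o_{ja}(h'u_\theta)\big)^2d\theta-2(2L+1)\right]. \tag{3}$$

The procedure $\mathrm{Match}_\beta(i,j)$ draws $L^4$ fresh Haar-distributed pairs $(h,h')$ and selects the first with $D_\beta\le\delta^2$. It returns the two wedge axes $(\hat p,\hat q)=(hu_0,h'u_0)$, and fails if there is no such pair. A match gives both an $\mathrm O(2)$ relative pose $h'h^{-1}$ and the location where this relative pose is valid.

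**Lemma 2.1.** *There are constants $c_0\le1\le C_0$ with the following property. Let $\beta$ be any fixed positive multiple of $b$. For any poses, w.h.p.:*

1. *if $t_{ij}\le c_0\delta/(L\beta)$, then $\mathrm{Match}_\beta(i,j)$ succeeds;*
2. *if it succeeds, then $t_{ij}\le C_0\delta/(L\beta)$ and $|R_i\hat p-R_j\hat q|\le C_0\delta/L$.*

The proof is in Apx. B.

**Synchronization graph** Let $\beta_1=c_0b/4$, $\beta_2=2C_0b$ and $K=4C_0/c_0$. Using batch $0$, we put a pair $i<j$ in the edge set $\mathcal E$ if $\mathrm{Match}_{\beta_1}$ succeeds and $\mathrm{Match}_{\beta_2}$ fails. The second test removes pairs which are too close to have a stable common line. By Lemma 2.1, w.h.p.

$$\{\varepsilon\le t_{ij}\le4\varepsilon\}\subset\mathcal E\subset\{\varepsilon/K\le t_{ij}\le K\varepsilon\}. \tag{4}$$

### 2.2 The flip symmetry: absence of bias

Each match is accurate to $\delta/L$, but crossing the projective plane takes about $1/\varepsilon$ edges. A systematic error could add up to many pixels. Symmetry rules this out.

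Fix a pair with $\varepsilon/K\le t_{ij}\le K\varepsilon$. Let $\boldsymbol c$ be a unit vector on its common line, and put $p=R_i^T\boldsymbol c$ and $q=R_j^T\boldsymbol c$. Call a match *accurate* if it succeeds and $|R_i\hat p-R_j\hat q|\le C_0\delta/L$. In that case, $R_i\hat p$ lies in one slice and within $C_0\delta/L$ of the other. Since $\delta/(Lt_{ij})\lesssim b$, one choice of sign gives

$$\pm(\hat p,\hat q)=(p,q)+O(b). \tag{5}$$

For the analysis, let $(\tilde p,\tilde q)$ be this signed pair when the match is accurate, and $(p,q)$ otherwise.

**Lemma 2.2.** *Given the poses, $\mathbb E(\tilde p,\tilde q)$ is a scalar multiple of $(p,q)$.*

*Proof.* The law of $\Psi$ is $\mathrm O(3)$-invariant. The laws of the noise and of the candidates $h,h'$ are $\mathrm O(2)$-invariant.

Let $O=2\boldsymbol c\boldsymbol c^T-I$ be the half turn about the common line. It flips both images: $OR_i=R_if_p$ and $OR_j=R_jf_q$, where $f_p=2pp^T-I$. Hence, $(o_i\circ f_p,\,o_j\circ f_q)$ has the law of $(o_i,o_j)$. This operation preserves accuracy and the sign in Eq. 5. So $(f_p\tilde p,f_q\tilde q)$ has the law of $(\tilde p,\tilde q)$, which gives $\mathbb E\tilde p=mp$ and $\mathbb E\tilde q=m'q$ for scalars $m,m'$.

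Next, let $O'$ be a reflection which fixes $\boldsymbol c$ and exchanges the slices. Then $O'R_i=R_jk$ and $O'R_j=R_ik^{-1}$ for some $k\in\mathrm O(2)$ with $kp=q$. Eq. 3 is symmetric in the two images, so $(k^{-1}\tilde q,k\tilde p)$ also has the law of $(\tilde p,\tilde q)$. Therefore $m=m'$. ∎

## 3 Synchronization on the Projective Plane

### 3.1 Linear constraints and rigidity

For $v=(v_i)_i\in(\mathbb R^2)^N$, write $V_i=R_iv_i\in\mathbb R^3$ for the corresponding tangent vectors. The exact constraint matrix $A$ has one row per edge:

$$(Av)_{ij}=\langle p,v_i\rangle-\langle q,v_j\rangle=\langle\boldsymbol c,V_i-V_j\rangle. \tag{6}$$

It annihilates the space $\mathcal K=\{(R_i^Tw)_i: w\in\mathbb R^3\}$, which encodes the frames. Unlike the top eigenspace used by VDM, this space does not depend on the sampling density.

To measure stability, define

$$\|v\|_*^2=\sum_{t_{ij}\le K\varepsilon}|V_i-V_j|^2+n\varepsilon^2\|v\|^2 .$$

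**Lemma 3.1.** *W.h.p. over the poses, the following hold for every edge set satisfying Eq. 4.*

1. *There is a subspace $\mathcal W$ of codimension at most $3$ on which $\|v\|_*\lesssim\|Av\|$.*
2. *For all $v$, we have $\|v\|_\infty:=\max_i|v_i|\lesssim\|v\|_*$.*

The first statement is a discrete Korn inequality. The proof is in Apx. C.

### 3.2 Recovering the poses

Let $A_s$ be the matrix in Eq. 6 with $(p,q)$ replaced by the output of $\mathrm{Match}_{\beta_1}$ on batch $s$. For $s\ge1$, the sign of each row is chosen to correlate positively with the same row of $A_0$. If one of these matches fails, we return arbitrary poses.

Let $\mathcal U$ be the span of the three bottom eigenvectors of $A_0^TA_0$, and define

$$A_0^+y=\arg\min_{v\perp\mathcal U}\|A_0v-y\|.$$

The space $\mathcal U$ is a first estimate of $\mathcal K$. It can still be biased, because $A_0^TA_0$ is quadratic in the matching errors. We correct it with fresh batches, which enter linearly.

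---

**Algorithm 1** Wedge synchronization over $\mathrm P\mathbb R^2$

**Require:** the images, $\lambda$ and $B$

1. Build $\mathcal E$ and $A_0,\dots,A_T$. ▷ **Wedge matching**
2. Let the columns of $\Phi\in\mathbb R^{2N\times3}$ be an orthogonal basis of $\mathcal U$, each of norm $\sqrt N$.
3. For $s=1,\dots,T$, set $\Phi\leftarrow\Phi-A_0^+A_s\Phi$. ▷ **Bias removal**
4. Let $G$ minimize $\sum_i\|\Phi_iG\Phi_i^T-I_2\|_F^2$ over symmetric $3\times3$ matrices, where $\Phi_i$ is the $i$-th $2\times3$ block of $\Phi$.
5. Return the frame $\widehat R_i$ closest to $G^{1/2}\Phi_i^T$, for each $i$. ▷ **Final frames**

---

If $N>L/\lambda$, we keep $\lfloor L/\lambda\rfloor-1$ images as anchors and run Alg. 1 once for each remaining image, together with the anchors. We then align all runs to the first by least squares over $\mathrm O(3)$ on the anchors.

**Theorem 3.2.** *Assume (A), (B), $\log^3L\le N\le L^B$ and*

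$$(\log L)^{20}\,\max\left(\frac1L,\ \frac1{L^{1/2}N^{1/4}}\right)\le\lambda\le1 .$$

*Then, w.h.p., there is $O\in\mathrm O(3)$ such that the frames computed above satisfy*

$$\max_{i\le N}\|\widehat R_i-OR_i\|\lesssim\frac1{L\log^2L}.$$

The proof is in Apx. D. The method uses neither the spectrum nor the viewing distribution.

### 3.3 Reconstruction and Computational Complexity

Let $\widehat\Psi^{\rm or}=\mathbb E[\Psi\mid\text{images, poses}]$ be the optimal estimator of an oracle who knows the poses. It is a Wiener filter. We estimate the poses from each half of the shells and apply this filter, with those poses, to the other half. We then bring the two halves into one frame by aligning the two sets of poses. Call the result $\widehat\Psi$.

**Theorem 3.3.** *Assume (A) and (B), with known spectrum. Fix $\kappa>0$, and let $(\log L)^{30}/L\le\lambda\le1$ and $N=\lceil\kappa L/\lambda\rceil$. Then*

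$$\min_{O\in\mathrm O(3)}\frac1L\sum_a\|\widehat\Psi_a\circ O-\widehat\Psi^{\rm or}_a\|^2\to0\quad\text{in probability}.$$

*Moreover, the oracle's risk is $\frac1L\sum_a\mathbb E\|\widehat\Psi^{\rm or}_a-\Psi_a\|^2\asymp1/(1+\kappa)$.*

The proof is in Apx. E. Since $\mathbb E\|\Psi_a\|^2\asymp1$, the second statement shows that $L/\lambda$ images are needed even with known poses. The first shows that, for every $\kappa$, not knowing the poses costs asymptotically nothing.

Alg. 1 evaluates $O(N^2L^4\log L)$ explicit quadratic forms. Every other step is linear algebra in dimension polynomial in $L$. Hence, both estimators use $\mathrm{poly}(L)$ arithmetic operations.

### 3.4 Limitations

The model has independent Gaussian shells, and omits translations, the contrast transfer function and molecular symmetry. The results are asymptotic. We have not optimized the logarithmic factors or the running time, and we make no claim about practical performance. Our constraints use the wedge axis as well as the $\mathrm O(2)$ relative pose, so Theorem 3.2 is not a guarantee for the algorithm of [1] itself. Finally, the lower bounds in Sec. 5 do not cover all polynomial-time algorithms.

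## 4 Related Works

VDM and its variants [1, 3, 4, 5] are mainly analyzed with exact parallel transport, or with independently corrupted edges. Common lines are treated similarly in [2], which already uses the linear relation in Eq. 6. The closest work at the level of pixels is by El Karoui and Wu [10]. They show that aligned distances concentrate even when the noise exceeds the signal, so that the noisy connection Laplacian stays close to the clean one. Lemma 2.1 rests on the same phenomenon. Their results do not give sub-pixel poses or the sample complexity of reconstruction.

For a fixed molecule and $\lambda\to0$, moment methods lead to sample complexity of order $\lambda^{-3}$ [7, 8, 11]. Growing dimension has been studied for multi-reference alignment, where Romanov, Bendory and Ordentlich [12] found a statistical phase transition. Xie and Huo [13] treat projected models with a fixed finite group. Low-degree bounds for synchronization from independent pairwise observations appear in [14]. To our knowledge, no earlier polynomial-time method provably matches the known-pose risk in Cryo-EM at growing resolution and vanishing SNR.

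Several of our tools are borrowed. Step 4 of Alg. 1 is the metric upgrade of Tomasi and Kanade [15]. Using fresh data at each iteration is a standard device, see e.g. [16]. Nonlocal Korn inequalities appear in [17], and comparing graph energies with continuum energies through cells follows [18]. Tests of low coordinate degree are developed in [19]. The first identity in Apx. F is the samplewise expansion of [20].

## 5 Lower Bounds

In this section, we assume (A) and Haar-distributed poses. Let $\mathbb P$ be the law of the $N$ images in Eq. 1. Let $\mathbb Q$ be their law when every image comes from its own independent molecule. A single image has the same law under both.

### 5.1 Below the threshold

A statistic has *coordinate degree* at most $d$ if it is a sum of square-integrable functions, each depending on at most $d$ images. This includes all polynomials of degree $d$ in the pixels. It also includes polynomials of degree $d/2$ in bounded pairwise alignment scores, however these scores are computed.

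**Theorem 5.1.** *If $d\,(\lambda L+N\lambda^2\log L)\le c$, then every statistic $f$ of coordinate degree at most $d$ satisfies*

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\lesssim N\lambda^2\log L\,\sqrt{\mathrm{Var}_{\mathbb Q}f}.$$

For $N=\lceil\kappa L/\lambda\rceil$ and $\lambda=L^{-\alpha}$ with $\alpha>1$, the factor $N\lambda^2\log L$ tends to zero, and the theorem allows any $d=o(L^{\alpha-1}/\log L)$. The next result shows that the obstruction is not a lack of information, and relates it to reconstruction.

**Proposition 5.2.** *Fix $\kappa>0$. Let $N=\lceil\kappa L/\lambda\rceil$ and $(\log L)^2/L^2\le\lambda\le1/L$.*

1. *An exhaustive search distinguishes $\mathbb P$ from $\mathbb Q$ with error probability tending to zero.*
2. *Suppose that a polynomial-time estimator has, with probability tending to one, correlation bounded away from zero with $\Psi$, up to $\mathrm O(3)$. Then a polynomial-time test distinguishes $\mathbb P$ from $\mathbb Q$ with vanishing error, using $\lceil\log L\rceil$ more images.*

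Low-degree bounds are widely used as evidence of hardness, but they do not imply it in general [21].

### 5.2 Methods which do not compare images

Moment methods, and EM from a data-independent start, access the data through averages of functions of one image. The *statistical query* model [22] idealizes this access. A query is a function $\varphi$ with variance at most $1$ under the law of one image. The answer is $\mathbb E[\varphi(o)\mid\Psi]$, up to an adversarial error of size $N^{-1/2}$.

**Proposition 5.3.** *Let $N\ge L$, and consider an algorithm making $k$ adaptive queries. Except with probability $8k\exp\big(-c\sqrt{L/(N\lambda^2)}\big)$, all its queries have valid answers which do not depend on $\Psi$.*

With polynomially many queries, such algorithms therefore need $L/\lambda^2$ images, up to logarithms. In the range of Theorem 3.3, synchronization needs only $L/\lambda$. The results of this section are proved in Apx. F.

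## 6 Conclusions and Discussion

In the Gaussian shell model, pairwise synchronization removes the cost of unknown poses down to an SNR of $1/L$, up to logarithms, for any viewing density bounded above and below. Under that level, with uniform poses and the known-pose sample size, tests of low coordinate degree fail. Extending the guarantee to deterministic molecules, and to viewing distributions with missing regions, remains open.

# APPENDIX

## A Overview of harmonic and probabilistic tools

**Restriction to a great circle** Let $\gamma_k=4^{-k}\binom{2k}k\asymp(k+1)^{-1/2}$. Put $w_{lm}=\gamma_{(l+m)/2}\gamma_{(l-m)/2}$ if $|m|\le l$ and $l-m$ is even, and $w_{lm}=0$ otherwise. The Legendre polynomials satisfy $P_l(\cos\theta)=\sum_mw_{lm}e^{\imath m\theta}$. The complex harmonic $Y_l^m$ restricts to the equator as $\pm\sqrt{(2l+1)w_{lm}}\,e^{\imath m\theta}$.

Since $w_{lm}\lesssim(l(l-|m|+1))^{-1/2}$ for $|m|\le l$, summing over $1\le l\le L$ gives

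$$\sum_l(2l+1)w_{lm}\lesssim L,\qquad\sum_{l,m}(2l+1)w_{lm}^2\lesssim L\log L. \tag{7}$$

In particular, $\|\Pi_R\|^2\lesssim L$ on the harmonics of degrees $1,\dots,L$.

**Increments** For $l\ge1$,

$$1-P_l(\cos\theta)\asymp\min(1,l^2\theta^2)\quad\text{on }[0,\pi/2],\text{ and on }[0,\pi]\text{ if }l\text{ is odd}. \tag{8}$$

The upper bound holds for all $l,\theta$, because $\sum_mw_{lm}=1$. For the lower bound, the $l+1$ nonzero weights are $\gtrsim1/l$, and the average of $\cos m\theta$ over their indices is $F(\theta)=\frac{\sin(l+1)\theta}{(l+1)\sin\theta}$. So it suffices to bound $1-F$. If $\theta\le\pi/(l+1)$, use $1-\cos m\theta\gtrsim m^2\theta^2$. On $[\pi/(l+1),\pi/2]$, we have $|F|\le1/2$. For odd $l$ and $\theta\ge\pi/2$, we have $F(\theta)=-F(\pi-\theta)\le1/2$.

By (A), the odd degrees $l\ge cL$ carry variance at least $1/(2B)$. Hence,

$$\mathbb E(\Psi_a(\omega)-\Psi_a(\omega'))^2\asymp\min(1,L^2|\omega-\omega'|^2). \tag{9}$$

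**Covariance of the images** Let $\Gamma_a\preceq BL^{-2}I$ be the covariance of $\Psi_a$. For a Haar pose, $\mathbb E\,\Pi_R^*\Pi_R=I$. Under (B), this expectation is at most $BI$.

The matrix Chernoff bound [23] concerns a sum of independent positive semidefinite $D\times D$ matrices of norm at most $r$, whose mean has norm $\mu$. The sum has norm above $x\ge e\mu$ with probability at most $D(e\mu/x)^{x/r}$. Thus, w.h.p., $\|\sum_i\Pi_{R_i}^*\Pi_{R_i}\|\lesssim N+L\log^2L$. Given such poses, the images are jointly Gaussian with

$$I\preceq\mathrm{Cov}(o_1,\dots,o_N)\preceq C\big(1+\lambda N/L+\lambda\log^2L\big)I. \tag{10}$$

**Gaussian inequalities** We use three further published results.

- *Hanson–Wright* [24]. For standard Gaussian $y$, the form $y^TMy$ deviates from its mean by $x$ with probability at most $2\exp(-c\min(x^2/\|M\|_F^2,\,x/\|M\|))$.
- *Gaussian Hölder inequality* [25, Thm. 1(i)]. Let $(Z_k)_k$ be centered jointly Gaussian vectors, with joint covariance at most $P\cdot\mathrm{diag}(\mathrm{Cov}Z_k)$. For measurable $f_k\ge0$, we have $\mathbb E\prod_kf_k(Z_k)\le\prod_k(\mathbb Ef_k(Z_k)^P)^{1/P}$.
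- *Hypercontractivity* [26]. A polynomial $f$ of degree $k$ in Gaussian variables satisfies $\|f\|_r\le(r-1)^{k/2}\|f\|_2$ for $r\ge2$.

## B Proof of Lemma 2.1

Fix a candidate $(h,h')$. Let $\Delta_1,\Delta_2$ be the columns of $\Delta=R_ih-R_jh'$, and put $r^2=|\Delta_1|^2+\beta^2|\Delta_2|^2$. On $[-\beta,\beta]$, the function $|\Delta u_\theta|^2$ is at most $2r^2$. Its average is $\asymp r^2$, because the cross term is odd. The noise in each image has variance $2L+1$ at every point, so Eq. 9 gives

$$\mathbb ED_\beta(h,h')\asymp\min(1,L^2r^2),$$

with constants independent of $\beta\le1$.

The differences $o_{ia}\circ h-o_{ja}\circ h'$ are independent over $a$. They are Gaussian with covariance $\lesssim I$, by Eq. 7. The average over the window is a positive quadratic form with norm at most $\pi/\beta$ and trace $2L+1$. Its squared Frobenius norm is therefore $\lesssim L/\beta$. By Hanson–Wright and Eq. 2,

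$$\Pr\big(|D_\beta-\mathbb ED_\beta|>\delta^2/2\big)\le2e^{-cSL\beta\lambda^2\delta^4},\qquad SLb\lambda^2\delta^4\asymp\frac{\lambda^2L\sqrt N\,\delta^5}{\log^2L}\gtrsim\log^3L.$$

So, w.h.p., all $L^4$ candidates satisfy $|D_\beta-\mathbb ED_\beta|\le\delta^2/2$. A candidate then passes if $r\le c\delta/L$, and passes only if $r\le C\delta/L$.

Statement 2 follows, since $|\Delta_1|\le r$ and $\sin t_{ij}=|\Delta^T\boldsymbol z_j|\le r/\beta$.

For statement 1, center both wedges on a common line and orient them alike. This gives a pair with $\Delta_1=0$ and $|\Delta_2|\le t_{ij}$. For small $c_0$, every candidate within $c_0\delta/L$ of this pair passes. A draw lands there with probability $\gtrsim\delta^2/L^2$, so w.h.p. one of the $L^4$ draws does. ∎

## C Proof of Lemma 3.1

For a function $V:\mathcal S^2\to\mathbb R^3$, let $\mathcal D_r(V)$ be the average of $|V(\boldsymbol z)-V(\boldsymbol z')|^2$ over pairs at distance at most $r$, plus $\varepsilon^2\|V\|^2$.

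**The continuum inequality** For a tangent field $V$, define $f(g)=\langle V(g\boldsymbol e_3),g\boldsymbol e_1\rangle$ on $\mathrm{SO}(3)$. Let $r_t$ be the rotation by $t$ about $\boldsymbol e_1$, and set

$$\mathcal A(V)=\frac1\varepsilon\int_{2\varepsilon}^{3\varepsilon}\int|f(gr_t)-f(g)|^2\,dg\,dt.$$

We claim that

$$\mathcal D_{2K\varepsilon}(V)\lesssim\mathcal A(V)\quad\text{if $V$ is orthogonal to all fields }(I-\boldsymbol z\boldsymbol z^T)w,\ w\in\mathbb R^3. \tag{11}$$

Decompose $f=\sum_{l\ge1}f_l$ by the Peter–Weyl theorem. Let $J_1,J_2,J_3$ be the Hermitian generators of the right action. The function $f$ has $J_3$-weights $\pm1$. In degree $l$,

$$J_1^2=\tfrac12\big(l(l+1)-J_3^2\big)+\tfrac14\big(J_+^2+J_-^2\big).$$

Its compression to the weights $\pm1$ has eigenvalues $\frac{l(l+1)-1}2\pm\frac{l(l+1)}4$. All of them are at least $l^2/4$, except for one zero at $l=1$. This zero has multiplicity three in $L^2(\mathrm{SO}(3))$, and corresponds to the excluded functions $f(g)=\langle w,g\boldsymbol e_1\rangle$. Hence, $\|J_1f_l\|^2\ge l^2\|f_l\|^2/4$.

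In degree $l$, the eigenvalues of $J_1$ are the integers $|k|\le l$. The average of $|e^{\imath kt}-1|^2$ over $[2\varepsilon,3\varepsilon]$ is $\gtrsim\min(1,k^2\varepsilon^2)\ge(k/l)^2\min(1,l^2\varepsilon^2)$. Therefore,

$$\mathcal A(V)\gtrsim\sum_l\min(1,l^2\varepsilon^2)\|f_l\|^2.$$

Up to constants, this sum bounds $\varepsilon^2\|f\|^2$. It also bounds $\|f(\cdot\,r)-f\|^2$ for every rotation $r$ of angle at most $2K\varepsilon$. Finally, $V(g\boldsymbol e_3)=f(g)\,g\boldsymbol e_1+f(gr')\,g\boldsymbol e_2$, where $r'$ is the quarter turn about $\boldsymbol e_3$. Comparing this formula at $g$ and $gr_t$, for $t\le2K\varepsilon$, proves Eq. 11.

**Cells** Let $\rho\le1/2$ be a small constant, chosen below. Partition $\mathrm P\mathbb R^2$ into pieces of diameter at most $\rho\varepsilon$ and measure $\asymp\rho^2\varepsilon^2$. By (B) and Chernoff's bound, w.h.p. each piece contains $\asymp\rho^2n$ viewing directions. Divide each piece equally among its directions. Image $i$ receives a cell $\mathcal C_i$ of measure $\asymp1/N$, within $\rho\varepsilon$ of $\pm\boldsymbol z_i$. These implicit constants do not depend on $\rho$. We regard the cells as symmetric subsets of $\mathcal S^2$.

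Comparing sums with integrals over the cells gives, for $w\in\mathbb R^3$ and symmetric $G$,

$$\#\{j:t_{ij}\le K\varepsilon\}\lesssim n,\qquad\sum_i|R_i^Tw|^2\asymp N|w|^2,\qquad\sum_i\|R_i^TGR_i\|_F^2\asymp N\|G\|_F^2. \tag{12}$$

**Statement 1** Given $v$, let $\phi=V_i$ on $\mathcal C_i$, and let $V(\boldsymbol z)=(I-\boldsymbol z\boldsymbol z^T)\phi(\boldsymbol z)$. Since $|V-\phi|\le\rho\varepsilon|\phi|$,

$$\|v\|_*^2\lesssim Nn\,\mathcal D_{2K\varepsilon}(\phi)\lesssim Nn\,\mathcal D_{2K\varepsilon}(V).$$

In $\mathcal A(V)$, the pair $(g\boldsymbol e_3,gr_t\boldsymbol e_3)$ has density $\lesssim\varepsilon^{-2}$. If it lies in $\mathcal C_i\times\mathcal C_j$, then $\varepsilon\le t_{ij}\le4\varepsilon$, so $i$ and $j$ are joined by an edge. The vector $g\boldsymbol e_1$ is normal to both points, and so equals $\pm\boldsymbol c+O(\rho)$. The integrand is $\langle g\boldsymbol e_1,V_i-V_j\rangle^2$. Thus,

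$$Nn\,\mathcal A(V)\lesssim\|Av\|^2+\rho^2\|v\|_*^2.$$

Let $\mathcal W$ be defined by the three orthogonality conditions in Eq. 11. On $\mathcal W$, we obtain $\|v\|_*^2\lesssim\|Av\|^2+\rho^2\|v\|_*^2$. For small $\rho$, the last term is absorbed.

**Statement 2** Expand $\phi=\sum_{l\ge0}\phi_l$ in spherical harmonics, coordinate by coordinate. By Eq. 8 and the Funk–Hecke formula,

$$\sum_l\min(1,(l+1)^2\varepsilon^2)\|\phi_l\|^2\lesssim\mathcal D_\varepsilon(\phi)\lesssim\frac{\|v\|_*^2}{Nn}.$$

Let $\chi$ be the uniform probability density on the cap of radius $\varepsilon$ around $\boldsymbol z_i$. It satisfies $\|\chi_l\|^2\le2l+1$ and $\|\chi\|^2\lesssim\varepsilon^{-2}$. Splitting the degrees at $1/\varepsilon$, Cauchy–Schwarz gives

$$\Big|\int\chi\phi\Big|^2\lesssim\frac{\log L}{\varepsilon^2Nn}\|v\|_*^2\le\|v\|_*^2.$$

Moreover, $|V_i-\int\chi\phi|\le\max_{j:\,t_{ij}\le2\varepsilon}|V_i-V_j|\le\|v\|_*$. ∎

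## D Proof of Theorem 3.2

First, suppose $N\le L/\lambda$, so that Eq. 2 holds. Condition on the poses and on batch $0$. W.h.p., Eqs. 4, 10, 12 and Lemma 3.1 hold, and all matches in $A_0$ are accurate. On each edge, choose the sign of $\boldsymbol c$ to agree with $A_0$.

For $s\ge1$, we analyze the matrices built from the pairs $(\tilde p,\tilde q)$ of Sec. 2.2. By Lemma 2.1, they equal the algorithm's matrices w.h.p., and we also denote them by $A_s$. Let $\bar A_s$ be their conditional means. Lemma 2.2 gives $\bar A_s\mathcal K=0$.

**Perturbation of a row** A row of $A_s$ acts as $\langle x,V_i\rangle-\langle x',V_j\rangle$, with $|x-\boldsymbol c|\lesssim b$ and $|x-x'|\lesssim\delta/L=b\varepsilon$. Hence,

$$|(A_sv-Av)_{ij}|\lesssim b\big(|V_i-V_j|+\varepsilon|V_j|\big),\qquad\|(A_s-A)v\|\lesssim b\|v\|_*. \tag{13}$$

The same bounds hold for $\bar A_s$.

**The spectral step** Let $\tau=\varepsilon\sqrt n$, so that $\|v\|_*\ge\tau\|v\|$. For $v=(R_i^Tw)_i\in\mathcal K$, neighbors satisfy $|V_i-V_j|\lesssim\varepsilon|w|$. By Eq. 12, $\|v\|_*\lesssim\tau\|v\|$ on $\mathcal K$. With Eq. 13 and Lemma 3.1, we obtain

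$$\|A_0v\|\gtrsim\tau\|v\|\ \text{ on }\mathcal W,\qquad\|A_0v\|\lesssim b\tau\|v\|\ \text{ on }\mathcal K.$$

By the min-max principle, $\|A_0v\|\gtrsim\tau\|v\|$ on $\mathcal U^\perp$. So the component in $\mathcal U^\perp$ of any $v\in\mathcal K$ has norm $\lesssim b\|v\|$.

We have $\mathbb R^{2N}=\mathcal W\oplus\mathcal K$. Decomposing $v=v'+v''$ accordingly,

$$\|v\|_*\lesssim\|v'\|_*+\tau\|v''\|\lesssim\|v'\|_*+\tau\|v\|\lesssim\|Av\|+\tau\|v\|.$$

By Eq. 13, we may replace $A$ with $A_0$ here. Thus $\|v\|_*\lesssim\|A_0v\|$ on $\mathcal U^\perp$, and

$$\|A_0^+y\|_*\lesssim\|y\|\quad\text{for all }y. \tag{14}$$

**The iteration** Follow one column $v^0,\dots,v^T$ of $\Phi$. Let $v^\star=(R_i^Tw)_i$ be the element of $\mathcal K$ whose projection on $\mathcal U$ is $v^0$. Then $|w|\asymp1$. The errors $\zeta^s=v^s-v^\star$ lie in $\mathcal U^\perp$. Since $\mathcal U$ is invariant under $A_0^TA_0$,

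$$\|\zeta^0\|_*\lesssim\|A_0\zeta^0\|\le\|A_0v^\star\|\lesssim b\tau\sqrt N=bn\le1.$$

Using $\bar A_sv^\star=0$, we can write

$$\zeta^s=M_s\zeta^{s-1}-A_0^+\nu^s,\qquad M_s=A_0^+(A_0-\bar A_s),\qquad\nu^s=(A_s-\bar A_s)v^{s-1}.$$

Under our conditioning, the $M_s$ are deterministic. By Eqs. 13 and 14, they have norm $O(b)\le1/4$ with respect to $\|\cdot\|_*$.

Unroll the recursion and apply Lemma 3.1(2). Each coordinate of $\zeta^s$ has the form

$$O(4^{-s})+\sum_{k=1}^s\langle\psi_k,\nu^k\rangle,\qquad\psi_k\text{ deterministic},\quad\|\psi_k\|\lesssim4^{k-s}. \tag{15}$$

**Cancellation of the matching errors** Condition also on the batches before $k$. The entries of $\nu^k$ are centered. By Eq. 13, they are bounded by $m_k=C\delta(1/L+\|\zeta^{k-1}\|_\infty)$. They are dependent, because all images share one molecule.

The entry $\nu^k_{ij}$ is a function of a Gaussian vector $Z_{ij}$. This vector consists of batch $k$ of the two images, and of independent standard Gaussians which encode the random candidates. Each $Z_{ij}$ has covariance at least $I$. Each image belongs to $O(n)$ edges, so Eq. 10 bounds the joint covariance by $PI$, with $P=C\log^4L$.

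The Gaussian Hölder inequality and Hoeffding's lemma give, for all real $x$,

$$\mathbb Ee^{x\langle\psi,\nu^k\rangle}\le\prod_{(i,j)\in\mathcal E}\Big(\mathbb Ee^{xP\psi_{ij}\nu^k_{ij}}\Big)^{1/P}\le e^{x^2Pm_k^2\|\psi\|^2/2}.$$

So, w.h.p., $|\langle\psi_k,\nu^k\rangle|\lesssim m_k\|\psi_k\|\log^3L$ for all the terms in Eq. 15. With $\eta=C\delta\log^3L=C\log^{-2}L$, this yields

$$\|\zeta^s\|_\infty\le y_s:=C4^{-s}+\eta\sum_{k=1}^s4^{k-s}\big(1/L+\|\zeta^{k-1}\|_\infty\big).$$

Then $y_s\le(1/4+\eta)y_{s-1}+\eta/L\le y_{s-1}/2+\eta/L$. Hence, $\|\zeta^T\|_\infty\lesssim\eta/L$.

**The frames** We have shown that $\Phi_i=R_i^TW+O(\eta/L)$ for all $i$, with one $3\times3$ matrix $W$. The projection from $\mathcal K$ to $\mathcal U$ is nearly isometric, so the singular values of $W$ are $\asymp1$ by Eq. 12.

At $G^\star=(W^TW)^{-1}$, every residual in step 4 is $O(\eta/L)$. By the last bound in Eq. 12, this least-squares problem is well conditioned, so $G=G^\star+O(\eta/L)$. Therefore,

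$$G^{1/2}\Phi_i^T=(W^TW)^{-1/2}W^TR_i+O(\eta/L).$$

The matrix $(W^TW)^{-1/2}W^T$ is orthogonal. Passing to the closest frame at most doubles the error in Frobenius norm.

**More images** If $N>L/\lambda$, each run has $N_0=\lfloor L/\lambda\rfloor$ images, and $\lambda^2L\sqrt{N_0}\gtrsim(\lambda L)^{3/2}\ge\log^{30}L$. So Eq. 2 holds, and all runs succeed w.h.p. By the second bound in Eq. 12, the anchors determine the relative orthogonal matrix of two runs to within $O(\eta/L)$. ∎

## E Proof of Theorem 3.3

For one shell, let $X=\sqrt{\lambda L}\,(\Pi_{R_i})_i\,\Gamma_a^{1/2}$, and let $o$ be the stacked data. The oracle's estimate is $\Gamma_a^{1/2}F(X)o$, where $F(X)=X^T(I+XX^T)^{-1}$.

**Stability** In this paragraph, constants may depend on $\kappa$. The hypotheses of Theorem 3.2 hold. Condition on the poses and on the half of the shells which does not contain $a$. The Wiener filter is $\mathrm O(3)$-equivariant, so we may take $O=I$ in that theorem. Let $\widehat X$ be built from the estimated frames. By Eq. 9,

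$$\|\widehat X-X\|_F^2\lesssim\lambda LN\log^{-4}L.$$

The matrix $F(X)$ is an off-diagonal block of $\mathrm{Re}\,(H-\imath)^{-1}$, where $H=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$. The resolvent identity gives $\|F(\widehat X)-F(X)\|_F\le\|\widehat X-X\|_F$. By Eq. 10,

$$\mathbb E\big\|\Gamma_a^{1/2}\big(F(\widehat X)-F(X)\big)o\big\|^2\lesssim L^{-2}\cdot\lambda LN\log^{-4}L\cdot\log^2L\lesssim\log^{-2}L.$$

As in Apx. D, the two sets of poses are aligned to within $O(L^{-1}\log^{-2}L)$. A rotation by $\theta$ changes a function of band limit $L$ by at most $L\theta$ times its norm. The oracle's shells have bounded expected squared norm, so this step adds a vanishing error. Markov's inequality gives the first claim.

**The oracle's risk** The risk on shell $a$ is $\mathbb E\,\mathrm{Tr}\,[\Gamma_a(I+X^TX)^{-1}]$, and $\mathbb EX^TX\preceq B^2(\lambda N/L)I$. By operator convexity of the inverse, the risk is $\gtrsim1/(1+\kappa)$.

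For the upper bound, let $\varrho$ be the viewing density. The estimator

$$\frac1{N\sqrt{\lambda L}}\sum_i\frac{\Pi_{R_i}^*o_{ia}}{\varrho(\boldsymbol z_i)}$$

is unbiased given $\Psi$. Since $\|\Pi_R\|^2\lesssim L$ and $\mathrm{Tr}\,\Pi_R^*\Pi_R\lesssim L^2$, its risk is $\lesssim(L+L/\lambda)/N\lesssim1/\kappa$. The zero estimator has risk $O(1)$. The oracle does at least as well as both. ∎

## F Proofs of the results in Sec. 5

Write one image, with all its shells, as $o=X_g\xi+\text{noise}$, where $\xi$ is standard Gaussian. By isotropy, $\Sigma=I+X_gX_g^T$ does not depend on $g$, and is diagonal in the Fourier basis. Put $y=\Sigma^{-1/2}o$ and $C_g=\Sigma^{-1/2}X_g$. Then

$$\|C_g\|^2\lesssim\lambda,\qquad\mathbb EC_g=0,\qquad\mathbb EC_g^TC_g\preceq(B\lambda/L)I. \tag{16}$$

The mean vanishes because degree $0$ is absent.

Given $g$, the vectors $y$ and $\xi$ are jointly Gaussian, each standard, with cross-covariance $C_g$. Identify the Hermite polynomials of degree $k$ isometrically with symmetric $k$-tensors. By Mehler's formula [26], the map $\varphi\mapsto\mathbb E[\varphi(y)\mid\xi]$ preserves the degree, and acts in degree $k$ as

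$$\mathcal T_k=\mathbb E_g\,(C_g^T)^{\otimes k}.$$

In particular, $\mathcal T_1=0$.

### F.1 Proof of Theorem 5.1

**Reduction to two molecules** Let $(H_\alpha)$ be the non-constant orthonormal Hermite polynomials of $y$, and let $m_\alpha(\xi)=\mathbb E[H_\alpha(y)\mid\xi]$. For an independent copy $\xi'$, put

$$\Theta_k=\sum_{|\alpha|=k}m_\alpha(\xi)m_\alpha(\xi'),\qquad\Theta=\sum_{k\ge2}\Theta_k.$$

The products $\prod_{i\in I}H_{\alpha_i}(y_i)$ with $1\le|I|\le d$ form a $\mathbb Q$-orthonormal basis of the centered statistics of coordinate degree at most $d$. Under $\mathbb P$, the images are independent given $\xi$. Cauchy–Schwarz therefore gives

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le\mathrm{Var}_{\mathbb Q}f\cdot\sum_{r=1}^d\binom Nr\mathbb E\,\Theta^r. \tag{17}$$

The expansion is legitimate. Given the poses, any $d$ whitened images have covariance within $O(d\lambda)<1/2$ of $I$, so their likelihood ratio is square-integrable. The bounds below show that the series for $\Theta$ converges in $L^r$ for $r\le\max(d,2)$. The term $r=1$ is zero.

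**The size of $\Theta_k$** Let $M=C_{g_1}C_{g_2}^T$ for independent Haar poses, and let $M'$ be an independent copy. The trace formula for symmetric tensor powers gives

$$\|\Theta_k\|_2^2=\mathrm{Tr}\,(\mathcal T_k^T\mathcal T_k)^2=\frac1{k!}\sum_{\pi\in S_k}\mathbb E\prod_{\text{cycles }\gamma\text{ of }\pi}\mathrm{Tr}\,(MM')^{|\gamma|}.$$

The matrix $MM'$ has size at most $3L^2$ and norm $\lesssim\lambda^2$. With $\mu=C\lambda L$, we have $|\mathrm{Tr}(MM')^j|\le\mu^{2j}$ for all $j\ge1$. For $j\ge2$, we also have $|\mathrm{Tr}(MM')^j|\le\mu^{2(j-2)}\|MM'\|_F^2$. For $k\ge2$, every permutation has two fixed points or a longer cycle. Hence,

$$\|\Theta_k\|_2^2\le\mu^{2(k-2)}\Big(\mathbb E(\mathrm{Tr}MM')^2+\mathbb E\|MM'\|_F^2\Big). \tag{18}$$

The matrix $M$ has one block $M_a$ per shell. Up to a whitening factor at most $1$, the $(m,m')$ entry of $M_a$ in the Fourier basis is

$$\lambda L\sum_l\pm\,\sigma_{al}^2(2l+1)\sqrt{w_{lm}w_{lm'}}\;D^l_{mm'}(g_1^{-1}g_2),$$

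where $D^l$ is the Wigner matrix. By Schur orthogonality, distinct entries are orthogonal in $L^2$, and

$$\mathbb E|M_a(m,m')|^2\lesssim\frac{\lambda^2}{L^2}\,\Omega_{mm'},\qquad\Omega_{mm'}=\sum_l(2l+1)w_{lm}w_{lm'}.$$

The matrix $\Omega$ is positive semidefinite. By Eq. 7, its trace is $\lesssim L\log L$ and its row sums are $\lesssim L$. Consequently,

$$\mathbb E|\mathrm{Tr}M_aM_a'|^2\lesssim\frac{\lambda^4}{L^4}\|\Omega\|_F^2\lesssim\frac{\lambda^4\log^2L}{L^2},\qquad\mathbb E\|M_aM_a'\|_F^2\lesssim L\Big(\frac{\lambda^2}L\Big)^2.$$

Sum over the $L$ shells, using the triangle inequality in $L^2$ for the trace. Eq. 18 becomes $\|\Theta_k\|_2\lesssim\mu^{k-2}\lambda^2\log L$.

**Summation** The polynomial $\Theta_k$ has degree $2k$. For $2\le r\le\max(d,2)$, the hypothesis gives $r\mu\le1/2$. By hypercontractivity,

$$\|\Theta\|_r\le\sum_{k\ge2}r^k\|\Theta_k\|_2\lesssim r^2\lambda^2\log L.$$

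Let $x=N\lambda^2\log L$. Since $\binom Nr\le(eN/r)^r$ and $Cdx\le1/2$, the sum in Eq. 17 is at most

$$\sum_{r=2}^d(Crx)^r\le\sum_{r\ge2}(Crx)^2\,2^{2-r}\lesssim x^2.\qquad∎$$

### F.2 Proof of Proposition 5.2

Here, constants may depend on $\kappa$ and on the assumed correlation.

**Statement 1** For a list of poses $\boldsymbol g$, let $C_{\boldsymbol g}$ be the stack of the $C_{g_i}$. The whitened data $\boldsymbol y$ have covariance $I+E_{\boldsymbol g}$, where $E_{\boldsymbol g}$ is $C_{\boldsymbol g}C_{\boldsymbol g}^T$ with its $N$ diagonal blocks set to zero.

The matrix $C_{\boldsymbol g}C_{\boldsymbol g}^T$ has rank $\lesssim L^3$ and trace $\asymp N\lambda L^2\asymp L^3$, so its squared Frobenius norm is $\gtrsim L^3$. The diagonal blocks contribute only $O(N\lambda^2L^2)=o(L^3)$. Thus $\|E_{\boldsymbol g}\|_F^2\gtrsim L^3$ for every list. For the true poses, Eq. 10 gives $\|E_{\boldsymbol g}\|\le C$ w.h.p.

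Take an $L^{-10}$-net of $\mathrm{SO}(3)$ of polynomial size. Declare $\mathbb P$ if some list $\boldsymbol g$ from this net satisfies

$$\|E_{\boldsymbol g}\|\le C+1\qquad\text{and}\qquad\boldsymbol y^TE_{\boldsymbol g}\boldsymbol y\ge\tfrac12\|E_{\boldsymbol g}\|_F^2.$$

Under $\mathbb Q$, each list passes with probability at most $2e^{-cL^3}$, by Hanson–Wright. There are only $e^{O(N\log L)}=e^{o(L^3)}$ lists.

Under $\mathbb P$, rounding the true poses to the net changes $E_{\boldsymbol g}$ by $o(1)$ in Frobenius norm, by Eq. 9. The statistic of the rounded list has mean $(1+o(1))\|E_{\boldsymbol g}\|_F^2$ and variance $O(\|E_{\boldsymbol g}\|_F^2)$. It passes with probability tending to one.

**Statement 2** Norms and inner products now sum over the shells. Project the estimate onto degrees $1,\dots,L$ and scale it so that $\|\widehat\Psi\|^2=L$. With probability tending to one, $\langle\widehat\Psi\circ O,\Psi\rangle\gtrsim L$ for some $O$. Hanson–Wright and a net give $\sup_R\|\Pi_R\Psi\|^2\lesssim L$ w.h.p. Define the templates

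$$U_R=\frac{\Pi_R\widehat\Psi}{\sqrt L+\|\Pi_R\widehat\Psi\|}.$$

For a Haar frame $R$, we have $\mathbb E_R\langle\Pi_{OR}\widehat\Psi,\Pi_R\Psi\rangle\gtrsim L$ and $\mathbb E_R\|\Pi_{OR}\widehat\Psi\|^2=L$. By Cauchy–Schwarz, the positive part of $\langle U_{OR},\Pi_R\Psi\rangle$ has second moment $\gtrsim L$. It is bounded by $C\sqrt L$, so it exceeds $c\sqrt L$ with probability bounded away from zero.

Now maximize $\langle U_R,o\rangle$ over the $\lceil\log L\rceil$ additional images and over an $L^{-10}$-net of frames. Under $\mathbb P$, the maximum is at least $cL\sqrt\lambda-O(\sqrt{\log L})\gtrsim\log L$ with probability tending to one. Under $\mathbb Q$, these images are centered Gaussians with bounded covariance, independent of $\widehat\Psi$. The maximum is then $O(\sqrt{\log L})$ with probability tending to one. Thresholding at $\log^{3/4}L$ gives the test. ∎

### F.3 Proof of Proposition 5.3

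By Jensen's inequality and Eq. 16,

$$\|\mathcal T_k\|^2\le\big\|\mathbb E(C_g^TC_g)^{\otimes k}\big\|\le(C\lambda)^{k-1}\|\mathbb EC_g^TC_g\|\le(C\lambda)^k/L.$$

Let $\varphi$ be a query and $2\le r\le c/\lambda$. Since $\mathcal T_1=0$, hypercontractivity gives

$$\big\|\mathbb E[\varphi\mid\xi]-\mathbb E\varphi\big\|_r\le\sum_{k\ge2}\frac{(Cr\lambda)^{k/2}}{\sqrt L}\lesssim\frac{r\lambda}{\sqrt L}.$$

Take $r=c\sqrt{L/(N\lambda^2)}$, which is at most $c/\lambda$ because $N\ge L$. By Markov's inequality, the deviation exceeds $N^{-1/2}$ with probability at most $8e^{-r}$. This bound is trivial when $r<2$.

Let the adversary answer every query with $\mathbb E\varphi$. The resulting sequence of queries is independent of $\Psi$, and a union bound over it completes the proof. ∎
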